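# How Much of the Transformation Must Be Estimated in Flat-top Fourier Series Density Estimation?

Claude

*Autonomous unpublished manuscript*

The transformed flat-top series estimator of a density on $[0,1]$ maps the data so that their density is nearly periodic, and the map is estimated. We determine how much information about the density this map must contain. Let the density have known Hölder smoothness $r$, let the taper be smooth, and measure risk in $L^p$, $2\le p\le\infty$, where $p=\infty$ stands for the largest pointwise root mean squared error. Some non-random transformation, depending on the sample size, attains the minimax rate $n^{-r/(2r+1)}$ if and only if $p\le 2+1/r$. For mean integrated squared error, therefore, no part of the map has to be estimated. For densities bounded away from zero at both endpoints, the least number of continuous functionals of the density on which the map must depend is $\lceil (r-(2r+1)/p)_+\rceil$, and these can be estimated from an independent pilot sample. We also find the order of the shortest list of maps from which an oracle can select one with the minimax rate. The lower bounds allow all absolutely continuous, strictly increasing maps and all bandwidths. They do not cover maps fitted to the same observations as the series.

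**Keywords:** Nonparametric Density Estimation; Flat-top Kernel; Gibbs Phenomenon; Transformation Method; Minimax Rate.

**AMS Subject Classification:** 62G07; 62G20; 42A10.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $[0,1]$ with smoothness $r>0$. The flat-top series estimator of Politis (2001) exploits all of this smoothness when the periodic extension of $f$ is equally smooth; see also Tsuruta (2026). Usually it is not, because a Fourier series glues together two endpoints at which $f$ behaves in unrelated ways.

Transforming the data is an established remedy for boundary effects; see Wand, Marron, and Ruppert (1991), Marron and Ruppert (1994) and Geenens (2014). Wang and Politis (2022) brought it to flat-top series. They estimate a map $g$ under which the density of $g(X)$, and possibly its first derivative, agree at the two endpoints. With bandwidth $h$, they report bias of order $h^r$ at interior points and $h^2$ at the boundary. Colbrook, Botev, Kuritz, and MacNamara (2020) instead build the ratio $f(0)/f(1)$ into a diffusion estimator. Its mean integrated squared error (MISE) is of order $n^{-3/4}$ unless the first derivatives also agree.

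This raises the question of how many boundary conditions have to be learned from the data. A count of derivatives suggests about $r$. We show that the answer depends on the loss, and that for MISE it is zero. The reason is that a transformation can do two jobs: it can match the two ends, which requires knowledge of $f$, and it can confine a mismatch to a very short interval, which does not.

For the $L^p$ risks of Section 2, a smooth taper and densities bounded away from zero at the endpoints, $m$ parameters suffice for the rate

$$n^{-r/(2r+1)}+n^{-(m+1/p)/(2m+1)}.\tag{1}$$

No estimator improves on the first term. We prove that no family of transformations improves on the second, even if an oracle supplies the values of any $m$ continuous functionals of $f$ together with the best bandwidth.

The rate $n^{-r/(2r+1)}$ itself is attained by other methods, such as boundary kernels (Bertin, El Kolei, and Klutchnikoff 2019). Our subject is the exact requirement for the transformation method. The closest results in spirit give ranges of $(r,p)$ in which beta or gamma kernel estimators are, or fail to be, minimax (Bertin and Klutchnikoff 2011; Ouimet 2026). Each concerns one specified kernel family, whereas here the transformation is arbitrary.

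Two ideas are borrowed. Substitutions that flatten a function near the endpoints are classical in quadrature (Sag and Szekeres 1964; Sidi 1993). They are also used in Fourier approximation (Adcock and Richardson 2014; Nasdala and Potts 2021), where sampling noise does not limit their strength. The use of the Borsuk–Ulam theorem to count continuous parameters comes from DeVore, Howard, and Micchelli (1989).

Section 2 reviews the estimator and fixes the risk. Section 3 treats a non-random transformation, and Section 4 adds estimated parameters. Section 5 gives the lower bounds and the answer to our question. Section 6 concludes, and the proofs are collected in the Appendix.

## 2. Background on the Estimator and Its Risk

### 2.1. Review of the Transformed Flat-top Series Estimator

A *taper* is an even function $\omega:\mathbb R\to[0,1]$ that equals one on $[-c,c]$, for some $0<c\le1$, and vanishes outside $[-1,1]$. We call it *smooth* if it is infinitely differentiable, like that of McMurry and Politis (2004). For real $N=1/h\ge1$, put

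$$K_N(y)=\sum_{j\in\mathbb Z}\omega(j/N)e^{2\pi ijy}.$$

Let $\mathcal G$ be the set of strictly increasing, absolutely continuous maps of $[0,1]$ onto itself. For $g\in\mathcal G$, the estimator is

$$\hat f_{g,N}(x)=\frac{g'(x)}n\sum_{i=1}^nK_N\{g(x)-g(X_i)\}.\tag{2}$$

### 2.2. Smoothness Classes and Risk

Fix $r>0$ and $L\ge2$, and put $\ell=\lceil r\rceil-1$. The class $\Sigma(r,L)$ consists of the functions $f\in C^\ell[0,1]$ with

$$\max_{j\le \ell}\|f^{(j)}\|_\infty\le L,\qquad |f^{(\ell)}(x)-f^{(\ell)}(z)|\le L|x-z|^{r-\ell}.$$

Let $\mathcal F$ be the set of densities in $\Sigma(r,L)$, and $\mathcal F^+$ the subset on which $f(0),f(1)\ge1/L$.

For $2\le p<\infty$ put $q=p$, and for $p=\infty$ put $q=2$. The risk of an estimator $\hat f$ is

$$R_p(\hat f,f)=\|e\|_{L^p[0,1]},\qquad e(x)=\{\mathrm E|\hat f(x)-f(x)|^q\}^{1/q}.$$

Thus $R_2^2$ is the MISE, and $R_\infty^2$ is the largest pointwise mean squared error. It is classical that every estimator has maximal risk $R_2$, and hence $R_p$, at least a constant times

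$$\psi_n=n^{-r/(2r+1)}.$$

The usual proof perturbs the uniform density in the interior and applies to $\mathcal F^+$; see Bretagnolle and Huber (1979) and Tsybakov (2009, Chapter 2).

For real $s\ge0$, define

$$\delta_s=n^{-1/(2s+1)},\qquad \beta_n(s)=\delta_s^{\,s+1/p},\qquad \kappa(s)=\frac1{2s+1}\sum_{j\ge0}(s-j)_+ .$$

Note that $(n\delta_s)^{-1/2}=\delta_s^s$, and that

$$\beta_n(s)=O(\psi_n)\quad\Longleftrightarrow\quad s\ge r-\frac{2r+1}p.\tag{3}$$

Throughout, $n$ is large, $\|y\|$ is the distance from $y$ to $\mathbb Z$, and constants $C$ do not depend on $n$ or $f$.

## 3. Flat-top Series Estimator with a Non-random Transformation

Let $N^{-2r-1}\le\delta\le N^{-1}$, and put

$$\eta=N\delta,\qquad k=\lfloor r\rfloor+1,\qquad M=\left\lfloor\frac{cN\eta^{1/(2k)}}{k(\ell+1)}\right\rfloor .$$

Since $k>r$ and $\eta\ge N^{-2r}$, we have $M\ge2$ for large $N$. Let $S_M(y)=\{\sin(\pi My)/(M\sin\pi y)\}^2$, and define

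$$u(y)=\frac{\eta+\{1-S_M(y)\}^k}{\int_0^1[\eta+\{1-S_M(t)\}^k]\,dt},\qquad G(y)=\int_0^yu(t)\,dt,\qquad\Gamma=G^{-1}.\tag{4}$$

With $g=\Gamma$, the bandwidth of (2) on the original scale is $u/N$. It is of order $1/N$ in the interior and of order $\delta$ at the endpoints. Because $u$ is a trigonometric polynomial whose frequencies lie well inside the flat region of the taper, this rapid change of bandwidth causes no extra bias.

Write $J_j(f)=|f^{(j)}(1)-f^{(j)}(0)|$.

**LEMMA 3.1** *Let $\omega$ be smooth, $0\le s\le r$, $N=n^{1/(2r+1)}$ and $\delta=\delta_s$. For $2\le p\le\infty$ and $f\in\mathcal F$,*

$$R_p(\hat f_{\Gamma,N},f)\le C\Big[\psi_n+\delta^{1/p}\Big\{\delta^s+\sum_{j=0}^\ell J_j(f)\delta^j\Big\}\Big].$$

Taking $s=0$ and using $J_j(f)\le2L$ gives the first main result.

**THEOREM 3.2** *Let $\omega$ be smooth, $N=n^{1/(2r+1)}$ and $\delta=1/n$. For $2\le p\le\infty$,*

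$$\sup_{f\in\mathcal F}R_p(\hat f_{\Gamma,N},f)\le C(\psi_n+n^{-1/p}).$$

*In particular, the estimator attains the minimax rate if $p\le2+1/r$.*

**REMARK 3.3** Wang and Politis (2022, Section 5.2) choose their transformation according to whether $f$ vanishes at neither, one or both endpoints. Theorem 3.2 covers all three cases with the same map.

On a cube the mismatch between opposite faces is a function, so it cannot in general be removed by fitting finitely many numbers. The map (4) still works. This gives, for MISE, the multivariate extension that those authors leave to future work.

**COROLLARY 3.4** *Let $\omega$ be smooth, and let $f$ be a density on $[0,1]^d$ whose restriction to every line parallel to an axis belongs to $\Sigma(r,L)$. With $N=n^{1/(2r+d)}$ and $\delta=N^{-2r-1}$, the estimator*

$$\hat f(x)=\frac1n\sum_{i=1}^n\prod_{j=1}^d\Gamma'(x_j)K_N\{\Gamma(x_j)-\Gamma(X_{ij})\}$$

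*has MISE at most $Cn^{-2r/(2r+d)}$.*

## 4. Flat-top Series Estimator with a Partly Estimated Transformation

### 4.1. Polynomial Transformation

Let $f\in\mathcal F^+$, $0<s\le r$ and $m=\lceil s\rceil$. For $j<m$, write $a_j=f^{(j)}(0)$ and $b_j=f^{(j)}(1)$, and set

$$F_0(x)=\sum_{j<m}\frac{a_jx^{j+1}}{(j+1)!},\qquad F_1(x)=\sum_{j<m}\frac{b_jx^{j+1}}{(j+1)!}.$$

With $F_1^{-1}$ the local inverse at zero, the parameters are

$$\theta_i(f)=(F_1^{-1}\circ F_0)^{(i)}(0),\qquad i=1,\dots,m.\tag{5}$$

For example, $\theta_1=a_0/b_0$ and $\theta_2=(a_1-b_1\theta_1^2)/b_0$. In general, $\theta_i$ is a smooth function of the $a_j,b_j$ with $j<i$. Let these numbers range over $[1/L,L]$ for $j=0$ and over $[-L,L]$ for $j\ge1$. The resulting vectors $\theta$ lie in a compact box $\Theta\subset(0,\infty)\times\mathbb R^{m-1}$.

For $\theta\in\Theta$, let $H_\theta$ be the polynomial of degree at most $2m-1$ whose derivatives of orders $0,\dots,m-1$ are $\theta_1,\dots,\theta_m$ at zero and $1,0,\dots,0$ at one. Put

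$$v_\theta(x)=H_\theta(x)+D_0x^m(1-x)^m,\qquad \gamma_\theta(x)=\int_0^xv_\theta\Big/\int_0^1v_\theta .$$

The polynomials $H_\theta$ are uniformly positive near the endpoints. We may therefore fix $D_0$ so large that $v_\theta$ is bounded away from zero on $[0,1]$, uniformly over $\Theta$. The transformation is

$$g_\theta=\Gamma\circ\gamma_\theta,\qquad\text{with } N=n^{1/(2r+1)}\text{ and }\delta=\delta_s\text{ in (4)}.\tag{6}$$

### 4.2. Estimation of the Parameters

Let $X_1',\dots,X_n'$ be an independent pilot sample from $f$. Splitting one sample into halves would change only the constants. Let $W_j$ be a polynomial on $[0,1]$, extended by zero, with $\int_0^1W_j(t)t^i\,dt=i!\,\mathbf 1\{i=j\}$ for $0\le i\le\ell$. Put

$$\hat a_j=\frac{N^{j+1}}n\sum_iW_j(NX_i'),\qquad \hat b_j=\frac{(-1)^jN^{j+1}}n\sum_iW_j\{N(1-X_i')\}.$$

Project these onto the ranges given above and substitute them in (5) to obtain $\hat\theta\in\Theta$.

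To *round* a point of $\Theta$ means to move its $i$th coordinate to the nearest point of a fixed grid of mesh $\delta^{s-i+1}$ in the $i$th side of $\Theta$. There are $O(n^{\kappa(s)})$ rounded points.

**THEOREM 4.1** *Let $\omega$ be smooth, $0<s\le r$ and $2\le p\le\infty$. Let $\theta$ be $\theta(f)$ or $\hat\theta$, rounded or not. Then the transformation (6), which has $\lceil s\rceil$ parameters, satisfies*

$$\sup_{f\in\mathcal F^+}R_p(\hat f_{g_\theta,N},f)\le C\{\psi_n+\beta_n(s)\}.$$

For $m\ge1$, the choice $s=\min(m,r)$ gives the rate (1) with at most $m$ parameters.

## 5. Lower Bounds for Arbitrary Transformations

In this section the taper need not be smooth, so the rectangular taper is included.

Fix a smooth function $\chi$ that equals one on $[0,1/4]$ and zero on $[1/2,1]$, and a smooth density $\zeta$ supported in $[1/4,3/4]$. For a polynomial $P$, put

$$f_P=1+P\chi-\zeta\int_0^1P\chi .$$

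Let $\mathcal B_m$ be the set of polynomials of degree at most $m$ with coefficients in $[-\epsilon_0,\epsilon_0]$. We take $\epsilon_0$ so small that $f_P\in\mathcal F^+$ and $1/2\le f_P\le2$ for all $P\in\mathcal B_m$.

The key step is that a single transformation cannot serve two such densities once they differ near zero by as much as the local noise level.

**LEMMA 5.1** *For every integer $m\ge0$ and every $c_0>0$, there is $\epsilon>0$ with the following property. Let $2\le p\le\infty$, $s\ge0$ and $\delta_s\le\epsilon^2$. If $P_1,P_2\in\mathcal B_m$ satisfy $\max_{[0,\delta_s]}|P_1-P_2|\ge c_0\delta_s^s$, then for all $g\in\mathcal G$ and $N_1,N_2\ge1$,*

$$\max_{i=1,2}R_p(\hat f_{g,N_i},f_{P_i})>\epsilon\,\beta_n(s).$$

The difficulty is that $g$ is arbitrary, so no Taylor expansion of the bias is available. The proof extracts the regularity it needs from the assumption that the variance is small.

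**THEOREM 5.2** *Let $2\le p\le\infty$.*

*(a) Let $m\ge0$ be an integer. There is $c_1>0$ such that, for large $n$, every family $\{g_\theta:\theta\in\mathbb R^m\}\subset\mathcal G$ and every map $\vartheta:\mathcal F^+\to\mathbb R^m$ that is continuous in the Hölder norm satisfy*

$$\sup_{f\in\mathcal F^+}\ \inf_{N\ge1}R_p(\hat f_{g_{\vartheta(f)},N},f)\ge c_1\beta_n(m).$$

*(b) Let $D\ge1$. There is $c_2>0$ such that, for large $n$, every $s\in[0,r]$ and every list $\mathcal L\subset\mathcal G$ with at most $Dn^{\kappa(s)}$ members satisfy*

$$\sup_{f\in\mathcal F^+}\ \min_{g\in\mathcal L}\ \inf_{N\ge1}R_p(\hat f_{g,N},f)\ge c_2\beta_n(s).$$

*The family, the map and the list may depend on $n$.*

**REMARK 5.3** Some restriction on $\vartheta$ is needed in (a), since the digits of one real number can encode any amount of information. Part (b) needs no such restriction. For $p<\infty$, conditioning shows that (b) also applies to every rule that selects $g\in\mathcal L$ and $N$ from an independent pilot sample of any size.

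Combining the upper and lower bounds answers our question.

**COROLLARY 5.4** *Let $\omega$ be smooth, $2\le p\le\infty$ and $s^*=\{r-(2r+1)/p\}_+$.*

*(i) For non-random transformations and bandwidths,*

$$\inf_{g\in\mathcal G,\,N\ge1}\ \sup_{f\in\mathcal F}R_p(\hat f_{g,N},f)\asymp n^{-r/(2r+1)}+n^{-1/p}.$$

*They can attain the minimax rate if and only if $p\le2+1/r$.*

*(ii) The least $m$ for which the left side in Theorem 5.2(a) can be $O(\psi_n)$ is $\lceil s^*\rceil$.*

*(iii) The left side in Theorem 5.2(b) is $O(\psi_n)$ for suitable lists of size $O(n^{\kappa(s^*)})$, and for no lists of size $o(n^{\kappa(s^*)})$.*

*In (ii) and (iii), the rate $\psi_n$ is also attained with the oracle replaced by a pilot sample.*

**REMARK 5.5** For $r=2$, the number of parameters needed is zero for $p\le5/2$, one for $5/2<p\le5$, and two for $p>5$.

The quadratic map of Wang and Politis (2022, Section 5.1) depends only on $f(0)/f(1)$. Even with the true ratio and the best bandwidth, its maximal risk $R_\infty$ is therefore at least of order $n^{-1/3}$, however large $r$ is. So the endpoint rate $n^{-2/5}$ given by their Theorem 4.5 under this single matching condition cannot be made uniform in $x$ and $f$.

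## 6. Conclusion

For a smooth taper and known smoothness, a non-random transformation makes the flat-top series estimator minimax exactly when $p\le2+1/r$. Beyond that point, for densities positive at both endpoints, the transformation must depend on $\lceil s^*\rceil$ continuous functionals of the density, or be chosen from a list of order $n^{\kappa(s^*)}$.

The results concern rates, and we make no claim about constants or finite samples. We have not treated adaptation to unknown $r$, or densities that vanish at an endpoint when $p>2+1/r$. The lower bounds apply to (2) itself, before any truncation of negative values. It remains open whether they persist when the transformation and the series are fitted to the same observations.

## Appendix: Technical Proofs

We use two standard inequalities. The first is that of Rosenthal (1970): if $\bar\xi$ is the mean of $n$ independent copies of $\xi$ and $q\ge2$, then

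$$\mathrm E|\bar\xi-\mathrm E\xi|^q\le C_q\{(n^{-1}\mathrm E\xi^2)^{q/2}+n^{1-q}\mathrm E|\xi|^q\}.$$

For the second, let $Q\not\equiv0$ be a finite linear combination of the functions $e^{2\pi i\sigma t}$, $\sigma\in[-1,1]$. Then, for real $x$ and $\tau\ne0$,

$$\log|Q(x+i\tau)|\le2\pi|\tau|+\frac1\pi\int_{\mathbb R}\frac{|\tau|\log|Q(t)|}{(t-x)^2+\tau^2}\,dt.\tag{A.1}$$

This is the Poisson inequality for $e^{\pm2\pi iz}Q(z)$, which is bounded and holomorphic in a half-plane; see Koosis (1988, Chapter III).

### Proof of Lemma 3.1

*Size of $u$.* We have

$$1-S_M(y)=2M^{-2}\sum_{0\le i,j<M}\sin^2\{\pi(i-j)y\}.$$

This is of exact order $M^2\|y\|^2$ for $\|y\|\le1/(2M)$. For all other $y$ we have $S_M(y)\le1/2$. Since $\int_0^1S_M=1/M$, the denominator in (4) lies in $[2^{-k},2]$. As $M^{2k}\asymp\eta N^{2k}$, it follows that

$$u(y)\asymp\min\{1,\eta(1+N\|y\|)^{2k}\},\qquad u(t)\le Cu(y)(1+N\|t-y\|)^{2k}.\tag{A.2}$$

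Put $\lambda(y)=u(y)/N$, and write $x=G(y)$ with $y\in[0,1]$.

*Bias.* Let $\Omega(t)=\int\omega(\sigma)e^{2\pi i\sigma t}d\sigma$, a Schwartz function, and let $\tilde f$ be the periodic extension of $f$. By Poisson summation and $G(t+1)=G(t)+1$, the mean of the estimator is

$$\mathcal Kf(x)=\frac1{u(y)}\int_{\mathbb R}N\Omega\{N(y-t)\}\tilde f\{G(t)\}u(t)\,dt.$$

Convolution with $N\Omega(N\cdot)$ reproduces $e^{2\pi i\sigma t}$ for $|\sigma|<cN$. Differentiating in $\sigma$ shows that it also reproduces $t^je^{2\pi i\sigma t}$.

Let $\Pi_x$ be the Taylor polynomial of $f$ at $x$ of degree $\ell$. Both $u$ and $G(t)-t$ are trigonometric polynomials of degree at most $k(M-1)$. Hence $\Pi_x\{G(t)\}u(t)$ is a linear combination of functions $t^je^{2\pi i\sigma t}$ with $|\sigma|\le(\ell+1)k(M-1)<cN$. Therefore

$$\mathcal Kf(x)-f(x)=\int_{\mathbb R}N\Omega\{N(y-t)\}(\tilde f-\Pi_x)\{G(t)\}\frac{u(t)}{u(y)}\,dt.$$

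For real $z$, we claim that

$$|\tilde f(z)-\Pi_x(z)|\le C|z-x|^r+C\,\mathbf 1\{z\notin[0,1]\}\sum_{j\le\ell}J_j(f)|z-x|^j.$$

On $[0,1]$ this is Taylor's theorem. For $z\in[-1,0)$, expanding $f(1+z)$ at one gives

$$|\tilde f(z)-\Pi_0(z)|\le C|z|^r+\sum_jJ_j(f)|z|^j,$$

while $|\Pi_0(z)-\Pi_x(z)|\le C\sum_jx^{r-j}|z|^j$. The claim follows because $|z-x|=|z|+x$. The range $(1,2]$ is symmetric. Outside $[-1,2]$ we have $|z-x|\ge1$, and the left side is at most $C|z-x|^\ell$.

Now take $z=G(t)$. We always have $|z-x|\le C|t-y|$. If $t\notin[0,1]$, then $|t-y|\ge\|y\|$, and (A.2) gives

$$|z-x|\le C\lambda(y)(1+N|t-y|)^{2k+1}\le C\delta(1+N|t-y|)^{4k+1}.$$

The rapid decay of $\Omega$ yields

$$|\mathcal Kf(x)-f(x)|\le CN^{-r}+C(1+N\|y\|)^{-2k-2}\sum_jJ_j(f)\delta^j.$$

Since $dx=u(y)dy$, it follows from (A.2) that

$$\|\mathcal Kf-f\|_p\le CN^{-r}+C\delta^{1/p}\sum_jJ_j(f)\delta^j.\tag{A.3}$$

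This bound holds for every function in $\Sigma(r,L)$ and every pair $(N,\delta)$ allowed in (4).

*Stochastic error.* Let $\mathcal K(x,x')=\Gamma'(x)K_N\{\Gamma(x)-\Gamma(x')\}$. From $|K_N(t)|\le CN(1+N\|t\|)^{-2k-2}$ and (A.2), we get

$$\int_0^1|\mathcal K(x,x')|^a\,dx'\le C\lambda(y)^{1-a},\qquad a\ge1.\tag{A.4}$$

Since $n\lambda(y)\ge n\delta/C\ge1/C$, Rosenthal's inequality gives

$$\{\mathrm E|\hat f_{\Gamma,N}(x)-\mathcal Kf(x)|^q\}^{1/q}\le C\{n\lambda(y)\}^{-1/2}.$$

For $p=\infty$, this is at most $C(n\delta)^{-1/2}=C\delta^s$, as required.

For $p<\infty$, put $\tau=p/2-1$. If $\tau\ge1/(2r)$, then $2k\tau>1$, and (A.2) gives

$$\int_0^1u^{-\tau}\le C(1+\eta^{-\tau}/N).$$

If $0\le\tau<1/(2r)$, the same bound follows from $u^{-\tau}\le1+u^{-1/(2r)}$ and $\eta^{-1/(2r)}\le N$. Hence

$$\int_0^1(n\lambda)^{-p/2}u\,dy=(N/n)^{p/2}\int_0^1u^{-\tau}\le C\{(N/n)^{p/2}+\delta(n\delta)^{-p/2}\}.$$

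As $(N/n)^{1/2}=N^{-r}=\psi_n$, this and (A.3) prove the lemma. ∎

### Proof of Corollary 3.4

By (A.4) with $a=1$, and because $\int|\mathcal K(x,x')|dx=\int_0^1|K_N|\le C$, Schur's test shows that $\mathcal K$ is uniformly bounded on $L^2$. Let $\mathcal K_j$ act in the $j$th coordinate. Then

$$f-\mathrm E\hat f=\sum_{j=1}^d\mathcal K_1\cdots\mathcal K_{j-1}(f-\mathcal K_jf).$$

Applying (A.3) along lines bounds the $L^2$ norm of this sum by $C(N^{-r}+\delta^{1/2})\le CN^{-r}$. By (A.4), $\iint\mathcal K^2\le C\int_0^1 u/\lambda=CN$, so the integrated variance is at most $CN^d/n$. The choice of $N$ gives the result. ∎

### Proof of Theorem 4.1

Let $f_\theta$ be the density of $\gamma_\theta(X)$. The derivatives of $\gamma_\theta$ are bounded and $\gamma_\theta'$ is bounded below, uniformly over $\Theta$. Hence $f_\theta\in\Sigma(r,L')$ for a fixed $L'$.

Put $\Phi(x)=\int_0^xv_\theta$ and $Z=\Phi(1)$. Near zero, $\Phi^{(i)}(0)=\theta_i$ for $1\le i\le m$. Near one, $\Phi(1+x)=Z+x+O(x^{m+1})$. Thus, for $j<m$,

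$$f_\theta^{(j)}(0)=Z^{j+1}(F_0\circ\Phi^{-1})^{(j+1)}(0),\qquad f_\theta^{(j)}(1)=Z^{j+1}b_j .$$

The quantity $(F_0\circ\Phi^{-1})^{(j+1)}(0)$ is a smooth function of $a_0,\dots,a_j$ and $\theta_1,\dots,\theta_{j+1}$. By (5), it equals $b_j$ when the latter take their true values. Therefore

$$J_j(f_\theta)\le C\max_{i\le j+1}|\theta_i-\theta_i(f)|,\qquad j<m.\tag{A.5}$$

By Taylor's theorem and Rosenthal's inequality, $\hat a_j$ and $\hat b_j$ have errors of $L^q$ norm at most

$$CN^j\{N^{-r}+(N/n)^{1/2}\}=O(N^{j-r}).$$

Projection does not increase these errors. So $\hat\theta_i-\theta_i(f)$ has $L^q$ norm $O(N^{i-1-r})$, and rounding adds at most $\delta^{s-i+1}$. Using (A.5) and $N\delta\le1$, we obtain, for each choice of $\theta$ in the theorem,

$$[\mathrm E\{J_j(f_\theta)\delta^j\}^q]^{1/q}\le C(N^{-r}+\delta^s),\qquad j<m.$$

For $m\le j\le\ell$, simply $J_j(f_\theta)\delta^j\le2L'\delta^s$.

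The error of $\hat f_{g_\theta,N}$ at $x$ is $\gamma_\theta'(x)$ times the error at $\gamma_\theta(x)$ of the estimator of $f_\theta$ that uses $\Gamma$ and the observations $\gamma_\theta(X_i)$. This change of variables alters the risk by a bounded factor. Apply Lemma 3.1 conditionally on the pilot sample, raise the bound to the power $q$, and take expectations. ∎

### Proof of Lemma 5.1

Write $\delta=\delta_s$, $f_i=f_{P_i}$, $\hat f_i=\hat f_{g,N_i}$ and $A=\max_{[0,\delta]}|P_1-P_2|$. Assume without loss of generality that $N=N_1\ge N_2$. Suppose that both risks are at most $\epsilon\delta^{s+1/p}$, where $\epsilon\le1/2$. We derive a contradiction for small $\epsilon$. In this proof, constants depend only on $m,c_0,c,\chi,\zeta$, and in particular not on $\epsilon$, $g$ or $N$.

For an interval $I\subset\mathbb R$ of length at most one, put

$$I^*=\{x\in[0,1]:Ng(x)\in I+N\mathbb Z\},\qquad \nu(I)=|I^*|/\delta.$$

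This defines an $N$-periodic measure $\nu$ on $\mathbb R$ that has no atoms and charges every open interval. If $e_i$ is the pointwise risk of $\hat f_i$, Hölder's inequality gives

$$\delta^{-1}\int_{I^*}e_i\le\epsilon\delta^s\nu(I)^{1-1/p}.\tag{A.6}$$

We can write $\mathrm E\hat f_i(x)=N\delta g'(x)T_i\{Ng(x)\}$, where $T_i$ is an $N$-periodic trigonometric polynomial with frequencies in $[-1,1]$. Set

$$Q_1=T_1,\qquad\phi_1=f_1,\qquad Q_2=(T_1-T_2)/A,\qquad\phi_2=(f_1-f_2)/A.$$

A change of variables, (A.6) and $A\ge c_0\delta^s$ give

$$\Big|\int_I|Q_i|-\delta^{-1}\int_{I^*}|\phi_i|\Big|\le C\epsilon\,\nu(I)^{1-1/p}.\tag{A.7}$$

The function $\phi_2$ vanishes on $[3/4,1]$. Moreover, $|P_1(x)-P_2(x)|\le CA(1+x/\delta)^m$ for $x\ge0$. Hence

$$|\phi_i(x)|\le C(1+\|x\|/\delta)^m,\qquad i=1,2.\tag{A.8}$$

*Step 1: consequences of a small variance.* Put $\Psi(t)=K_N(t/N)/N$. The conditions on the taper give $|\Psi|\le3$ on $\mathbb R$, $\Psi\ge c/2$ on $[-1/6,1/6]$, and $\Psi(\sqrt{-1})\ge\Psi(0)\ge c$. Define

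$$b(y)=\delta^{-1}\int_0^1\Psi^2\{y-Ng(x)\}\,dx.$$

Then $b(y)\ge\int_I\Psi^2(y-t)\,\nu(dt)$ whenever $|I|\le1$. Since $f_1\ge1/2$,

$$\tfrac12N^2\delta\,g'(x)^2\,b\{Ng(x)\}\le n\operatorname{Var}\hat f_1(x)+\{\mathrm E\hat f_1(x)\}^2\le ne_1(x)^2+\{2+e_1(x)\}^2.$$

Take square roots and integrate over $I^*$. Using (A.6), $\sqrt n\,\delta^{s+1/2}=1$, $\delta^{1/2}\le\epsilon$ and $p\ge2$, we find

$$\int_Ib^{1/2}\le C\epsilon\{\nu(I)^{1/2}+\nu(I)\}.\tag{A.9}$$

If $|I|=1/24$, then $b\ge(c/2)^2\nu(I)$ on $I$, so (A.9) gives $1\le C\epsilon\{1+\nu(I)^{1/2}\}$. For small $\epsilon$, every interval of length at least $1/24$ therefore has mass at least one.

Choose $w\in(0,1/48]$ with $\nu([-w,w])=1$, and put $V=\nu([-1/12,1/12])\ge1$. On $[-w,w]$ we have $b\ge(c/2)^2V$. Thus (A.9) gives $wV^{1/2}\le C\epsilon$, and in particular

$$w\le C\epsilon,\qquad V\le Cw^{-2}.\tag{A.10}$$

*Step 2: growth of $\nu$.* Let $\Lambda=\log(3/|\Psi|)\ge0$. Applying (A.1) to $\Psi$ at $\sqrt{-1}$ gives

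$$\int_{\mathbb R}\frac{\Lambda(t)}{1+t^2}\,dt\le C.\tag{A.11}$$

Write $\mu_a(y)=\nu([y-a,y+a])$, and let $a\in\{1/12,1/24\}$. For any real $t$ and $y'$, the Cauchy–Schwarz inequality gives

$$b(y')^{1/2}\ge\mu_{a/2}(t)^{-1/2}\int_{|t'-t|\le a/2}|\Psi(y'-t')|\,\nu(dt').$$

Integrate over $y'\in[y-a,y+a]$, and use (A.9) and $\mu_a\ge1$. The result is

$$\mu_{a/2}(t)^{1/2}\int_{y-t-a/2}^{y-t+a/2}|\Psi|\le C\mu_a(y).$$

By Jensen's inequality,

$$\log\mu_{a/2}(t)\le C+2\log\mu_a(y)+C\int_{y-t-1}^{y-t+1}\Lambda .$$

We use this twice: from $0$ to $y$ with $a=1/12$, and then from $y$ to $t$ with $a=1/24$. For $\rho\ge1$ and $|t|\le\rho$, averaging over the intermediate point $y\in[-\rho,\rho]$ gives

$$\log\mu_{1/48}(t)\le C+4\log V+\frac C\rho\int_{-3\rho}^{3\rho}\Lambda .$$

Let $U(\rho)=\nu([-\rho,\rho])\ge1$. Covering $[-\rho,\rho]$ by $O(\rho)$ short intervals shows that $\log U(\rho)$ obeys the same bound with $\log\rho$ added. Fubini's theorem and (A.11) now yield

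$$\int_1^\infty\frac{\log U(\rho)}{\rho^2}\,d\rho\le C+4\log V.\tag{A.12}$$

*Step 3: $Q_1$ and $Q_2$ are nearly polynomials on $[-w,w]$.* If $I\subset[-\rho,\rho]$ and $x\in I^*$, then $\|x\|\le\delta U(\rho)$. By (A.7) and (A.8),

$$\int_{-\rho}^\rho|Q_i|\le C\rho\,U(\rho)^{m+1}.$$

Jensen's inequality turns this into $\int_{-\rho}^\rho\log^+|Q_i|\le C\rho\{1+\log U(\rho)\}$. Multiplying by $\rho^{-3}$, integrating over $\rho\ge1$ and using (A.12), we get

$$\int_{\mathbb R}\frac{\log^+|Q_i(t)|}{1+t^2}\,dt\le C(1+\log V).$$

The function $\log^+|Q_i|$ is subharmonic. Its value at a point of the unit disc is therefore at most $\pi^{-1}$ times its integral over the square $|x|,|\tau|\le2$. We bound that integral by (A.1), noting that

$$\int_{-2}^2\frac{|\tau|\,dx}{(t-x)^2+\tau^2}\le\frac C{1+t^2},\qquad0<|\tau|\le2.$$

It follows that $|Q_i|\le CV^{C_1}$ on the unit disc, for a constant $C_1$.

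Fix an integer $j\ge2C_1$. By Cauchy's estimates and (A.10), $Q_i$ differs on $[-w,w]$ from its Taylor polynomial at zero of degree $j-1$ by at most $CV^{C_1}w^j\le C$. The $L^1[-w,w]$ norm of the difference is thus at most $Cw\le C\epsilon$.

For polynomials of degree less than $j$, the $L^1$ norms on $[-w,0]$ and $[0,w]$ are equivalent, with a constant depending only on $j$. Therefore

$$\int_{-w}^0|Q_i|\le C\int_0^w|Q_i|+C\epsilon,\qquad\int_0^w|Q_i|\le C\int_{-w}^0|Q_i|+C\epsilon.\tag{A.13}$$

*Step 4: the contradiction.* Let $\alpha=\nu([0,w])$. Up to single points,

$$[0,w]^*=[0,\alpha\delta],\qquad[-w,0]^*=[1-(1-\alpha)\delta,1].$$

Since $1/2\le\phi_1\le2$, (A.7) and the first part of (A.13) give $(1-\alpha)/2\le C\alpha+C\epsilon$. For small $\epsilon$, this forces $\alpha\ge\alpha_0$, a positive constant.

As $\delta\le1/4$, the function $\phi_2$ vanishes on $[-w,0]^*$ and equals $(P_1-P_2)/A$ on $[0,\delta]$. Then (A.7) and the second part of (A.13) give

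$$\int_0^{\alpha_0}\frac{|(P_1-P_2)(\delta t)|}A\,dt\le C\epsilon.$$

The integrand is the modulus of a polynomial of degree at most $m$, and its maximum on $[0,1]$ is one. The integral is therefore bounded below by a positive constant, which is a contradiction for small $\epsilon$. ∎

### Proof of Theorem 5.2

For $P(x)=\sum_{j\le m}p_jx^j$, equivalence of norms gives

$$\max_{[0,\delta]}|P|\ge C_m^{-1}\max_j|p_j|\delta^j.\tag{A.14}$$

(a) The polynomials in $\mathcal B_m$ whose coefficient vector has Euclidean norm $\epsilon_0$ form an $m$-dimensional sphere. The map $P\mapsto\vartheta(f_P)$ from this sphere to $\mathbb R^m$ is continuous. By the Borsuk–Ulam theorem, $\vartheta(f_P)=\vartheta(f_{-P})$ for some $P$ on the sphere; for $m=0$ this is trivial.

The densities $f_P$ and $f_{-P}$ thus receive the same transformation. By (A.14), $\max_{[0,\delta_m]}|2P|\ge c_0\delta_m^m$ for a constant $c_0>0$. Lemma 5.1 with $s=m$ gives the claim.

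(b) Let $m=\lfloor s\rfloor$. For $0\le j\le m$, let $p_j$ run over a grid in $[-\epsilon_0,\epsilon_0]$ with mesh $(\epsilon_0/D)\delta_s^{s-j}$. This produces at least $2Dn^{\kappa(s)}$ polynomials in $\mathcal B_m$. By (A.14), any two of them differ somewhere on $[0,\delta_s]$ by at least $c_0\delta_s^s$.

Assign to each $f_P$ a member of $\mathcal L$ that attains the minimum. Two of the densities receive the same member, and Lemma 5.1 applies to them. The constants are uniform in $s\in[0,r]$, because $m$ takes finitely many values and $\delta_s\le\delta_r\to0$. ∎

### Proof of Corollary 5.4

Part (i) follows from Theorem 3.2, Theorem 5.2(a) with $m=0$, and the classical lower bound $\psi_n$.

Sufficiency in (ii) and (iii), with an oracle or a pilot sample, follows from (3) together with Theorem 4.1 for $s=s^*>0$, or Theorem 3.2 for $s^*=0$. Necessity in (ii) follows from Theorem 5.2(a) and (3).

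For necessity in (iii), we may assume $s^*>0$, so that $p>2$. Suppose $|\mathcal L_n|=o(n^{\kappa(s^*)})$. The function $\kappa$ is Lipschitz on $[0,r]$ and $\kappa(0)=0$. Hence $|\mathcal L_n|=n^{\kappa(s_n)}$ for some $s_n\in[0,s^*)$ with $(s^*-s_n)\log n\to\infty$.

The exponent $(s+1/p)/(2s+1)$ equals $r/(2r+1)$ at $s^*$. Its derivative, $(1-2/p)/(2s+1)^2$, is bounded away from zero on $[0,r]$. Therefore $\beta_n(s_n)/\psi_n\to\infty$, and Theorem 5.2(b) completes the proof. ∎
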